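# Covariate Adjustment in Regression Discontinuity Designs under Undetectable Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sharp regression discontinuity designs with covariates in which one-sided manipulation of the running variable cannot be ruled out. We ask how much confounding can go unnoticed by every specification test, and whether covariates reduce this amount as they reduce the variance. We determine the optimal excess length of manipulation-robust confidence bounds, including the constant, for essentially any distribution of outcome and covariates at the cutoff. One data-driven bound attains it at all unmanipulated designs simultaneously. The result has three consequences. First, even when nobody manipulates, the usual rate $n^{-2/5}$ is attainable if and only if some linearly adjusted outcome is bounded above on the treated side. Second, covariates can improve the rate polynomially, but the relevant adjustment is an extremal quantile regression. Passing to the least squares adjusted outcome can make the rate polynomially worse. Finally, if no adjusted outcome is bounded above, conventional intervals have coverage tending to zero under manipulation that no test can detect.

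**Keywords:** Regression discontinuity design, covariates, manipulation, sensitivity analysis, honest inference, extremal quantile regression

## 1 Introduction

A regression discontinuity (RD) design compares units whose running variable falls just below and just above a cutoff. Hahn et al. (2001) give conditions under which this comparison identifies a treatment effect. Calonico et al. (2014) and Armstrong and Kolesár (2018) construct confidence intervals whose length is of order $n^{-2/5}$. Identification fails if some units can place themselves on the treated side, and for this reason the density test of McCrary (2008) and covariate balance tests are reported routinely. Gerard et al. (2020) model such one-sided manipulation and derive sharp bounds on the effect. Their bounds collapse to a point when the density of the running variable is continuous.

Covariates are usually included linearly, as proposed by Calonico et al. (2019). Kramer and Kreiß (2023) prove asymptotic normality of this estimator without reference to potential outcomes. They show that its variance is proportional to the minimum of

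$$V(\gamma)=\lim_{x\searrow0}\operatorname{Var}(Y-Z^\top\gamma\mid X=x)+\lim_{x\nearrow0}\operatorname{Var}(Y-Z^\top\gamma\mid X=x),$$

so that covariates never increase it. Here $Y$ is the outcome, $X$ the running variable and $Z$ the vector of covariates. Motivated by manipulation, they also compute the level of confounding that would be needed to explain away an estimated effect. The researcher is left to judge whether that level is plausible.

In this paper we connect these two results. Kramer and Kreiß assume a continuous density and continuous covariate means, and under these assumptions one-sided manipulation causes no confounding at all. A sample, however, can confirm the assumptions only approximately. *How much confounding is compatible with data that look as if the assumptions hold, and what do covariates do to this amount?* We show that the answer is, asymptotically,

$$\inf_{a\in\mathbb R,\ \gamma\in\mathbb R^p}\left\{\mathbb E_+(R_\gamma-a)^++\varepsilon_n\sqrt{\frac{2a^2+V(\gamma)}{f_X(0)}}\right\}.\tag{1}$$

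In this formula, $\mathbb E_+$ is the expectation just above the cutoff, $R_\gamma$ is $Y-Z^\top\gamma$ centered under $\mathbb E_+$, and $\varepsilon_n$ is an explicit multiple of $n^{-2/5}$. More precisely, (1) is the smallest excess length of a lower confidence bound that remains valid under manipulation. Our main theorem gives the corresponding formula for manipulated designs as well.

The formula is useful for three reasons. It shows that the standard error is negligible compared with undetectable confounding, unless some $R_\gamma$ is bounded above. It identifies the adjustment that protects against manipulation, which in general is not the one that minimizes $V$. It also provides a benchmark for the sensitivity analysis.

The closest work concerns inference under manipulation. Gerard et al. (2020) obtain valid intervals by tilting the estimated share of manipulators away from zero, and they show that covariates tighten the identified set. Dorn and Yap (2023) use a similar, conservative tilt. Ishihara and Sawada (2020) derive bounds in a wider model with bounded outcomes. Olma (2021) gives the asymptotic distribution of estimated bounds at a positive share, and notes that his expansion fails at share zero for unbounded outcomes. To our knowledge, this literature contains neither lower bounds on the length nor optimal procedures. Work on efficient covariate adjustment, such as Kreiß and Rothe (2021), Noack et al. (2021) and Ma et al. (2026), takes the design to be valid.

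Several of our tools are borrowed. Trimming bounds go back to Horowitz and Manski (1995) and Lee (2009). Their dual form under balance constraints is related to the quantile balancing of Dorn and Guo (2023), and choosing a dual variable on a separate sample follows Ji et al. (2023). The kernel is that of Sacks and Ylvisaker (1978). The modulus of continuity approach and the excess length criterion are from Donoho (1994) and Armstrong and Kolesár (2018). The additional difficulty here is that, at an unmanipulated design, the dual problem typically has no solution. The optimal coefficient then diverges with $n$, at a speed that depends on unknown tails.

Section 2 introduces the setup. Section 3 states and proves the main theorem and discusses its consequences. Section 4 contains the four propositions used in the proof. Supporting lemmas are given in the appendix.

## 2 Setup and Notation

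We observe independent copies $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, of $(Y,X,Z)\sim P$. The running variable has density $f_X$, the cutoff is zero, and $Z\in\mathbb R^p$ with fixed $p\ge0$. We write

$$T=\mathbb 1(X\ge0),\quad W=(T,Y,Z),\quad \bar Z=(1,Z^\top)^\top,\quad U=(\bar Z^\top,Y)^\top,\quad F=|U|\ge1,$$

where $|\cdot|$ is the Euclidean norm. Further, $y^+=\max(y,0)$, and $z_u$ is the $u$-quantile of the standard normal distribution function $\Phi$.

For $x>0$ define a finite measure $\nu_x$ on the range of $W$ by

$$\nu_x\phi=f_X(x)\,\mathbb E(\phi(W)\mid X=x)+f_X(-x)\,\mathbb E(\phi(W)\mid X=-x).$$

Its limit $\nu=\nu_0$ as $x\searrow0$, which exists under our assumptions, is called the *cutoff measure*. We set

$$\nu_+\phi=\nu(T\phi),\quad \nu_-\phi=\nu((1-T)\phi),\quad f_\pm=\nu_\pm1,\quad \mathbb E_\pm=\nu_\pm/f_\pm,\quad \|\phi\|^2=\nu\phi^2.$$

Thus $f_\pm$ are the one-sided limits of the density, and $\tau_Y=\mathbb E_+Y-\mathbb E_-Y$ is the usual RD estimand.

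As in Gerard et al. (2020), manipulators are found only above the cutoff and are otherwise unrestricted. Among the remaining units, the density of $X$ and the mean of $Z$ are continuous at the cutoff. Let $q(Y,Z)$ be the probability that a unit just above the cutoff is not a manipulator.

**Definition 1 (Compatible effects).** A number $\tau_0$ is *compatible* with $\nu$ if there is a measurable $q$ with values in $[0,1]$ such that

$$\nu_+(q\bar Z)=\nu_-\bar Z\qquad\text{and}\qquad \tau_0=\frac{\nu_+(qY)-\nu_-Y}{f_-}.$$

The infimum of the compatible effects is denoted by $\underline\tau=\underline\tau(\nu)$.

The effect of interest $\tau_0$ is the jump in the mean outcome of the non-manipulators, and $\tau_Y-\tau_0$ is the level of confounding. We call $\nu$ *unmanipulated* if $f_+=f_-$. In that case necessarily $q=1$, $\mathbb E_+Z=\mathbb E_-Z$ and $\underline\tau=\tau_Y$.

**Definition 2 (Modulus).** For $\beta\in\mathbb R^{p+1}$ and $t\in\mathbb R$ let

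$$g_\beta=\bar Z^\top\beta-Y,\qquad \phi_{\beta,t}=(1-T)(g_\beta-t)-Tg_\beta^+,$$

and define

$$L(\beta)=\frac{\nu\phi_{\beta,0}}{f_-},\qquad \psi_\beta=\phi_{\beta,L(\beta)},\qquad S(\beta)=\frac{\|\psi_\beta\|}{f_-},\qquad D(\beta)=\underline\tau-L(\beta).$$

The *modulus* of $\nu$ is

$$\omega(\varepsilon)=\omega_\nu(\varepsilon)=\inf_\beta\{D(\beta)+\varepsilon S(\beta)\},\qquad\varepsilon\ge0.$$

Every $L(\beta)$ is a lower bound for every compatible effect, because

$$f_-\tau_0=\nu_-g_\beta-\nu_+(qg_\beta)\ge\nu_-g_\beta-\nu_+g_\beta^+=f_-L(\beta).$$

So $D(\beta)\ge0$ is the slack of this bound, while $S(\beta)$ measures how hard the bound is to estimate. It follows that

$$\omega(\lambda\varepsilon)\ge\lambda\,\omega(\varepsilon)\qquad\text{for }\lambda\in[0,1].\tag{2}$$

The identity $g^+=g+(-g)^+$ shows that $D$ differs by a constant from the convex function

$$G(\beta)=\frac{d^\top\beta+A(\beta)}{f_-},\qquad d=\nu_+\bar Z-\nu_-\bar Z,\qquad A(\beta)=\nu_+(Y-\bar Z^\top\beta)^+.\tag{3}$$

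If $\nu$ is unmanipulated, then $d=0$ and $D=G$.

**Definition 3 (Kernel).** For $u\ge0$ let

$$k(u)=\operatorname{sign}(1-bu)\,\big(|1-bu|-u^2\big)^+,$$

where $b\in(2,3)$ is chosen such that $\int uk(u)\,du=0$. Set $w=k/\int k$.

Such a $b$ exists because the integral is positive at $b=2$ and negative at $b=3$. Numerically, $b\approx2.075$ and $\int k^2\approx0.148$. The function $k$ vanishes outside $[0,b]$ and satisfies $k^2+u^2|k|=(1-bu)k$. Hence

$$|k(u)-1+bu|\le u^2,\qquad \int k^2+\int u^2|k|=\int k.\tag{4}$$

## 3 Optimal Excess Length of Confidence Bounds

### 3.1 Assumptions

Fix constants $M>0$, $C\geq 1$, $\eta\in(0,1]$ and $0<x_0\le1/(2C)$. The model $\mathcal P$ consists of all $P$ that satisfy the following four assumptions.

**Assumption 1 (Smoothness).** There are a finite measure $\nu$ and $s\in L^2(\nu)$ such that, for $0<x\le x_0$,

$$\frac{d\nu_x}{d\nu}=1+xs+\varrho_x\qquad\text{with}\qquad\|\varrho_x\|\le Mx^2.$$

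This is the usual second order Taylor class, imposed on the distribution of the observables. It allows jumps and kinks at the cutoff, but not a support that expands with $|x|$. For suitable constants it holds, for example, if $(Y,Z)$ is conditionally normal with nonsingular covariance, and if the mean, the covariance and $f_X>0$ are twice continuously differentiable up to the cutoff on each side.

**Assumption 2 (One-sided manipulation).** At least one effect is compatible with $\nu$.

**Assumption 3 (Moments).** $\nu_xF^{2+\eta}\le C$ for $0\le x\le x_0$.

No regular variation or other tail structure is required. Note that Assumption 3 implies $P(|X|\le x_0)\le1/2$.

**Assumption 4 (Invertibility).** The smallest eigenvalue of $\nu_-(UU^\top)$ is at least $1/C$.

We call $P\in\mathcal P$ *interior* if these assumptions also hold with strictly smaller values of $M$ and $C$. A measure $\nu$ is *admissible* if it is the cutoff measure of an interior $P$. The set of all $P\in\mathcal P$ with cutoff measure $\nu$ is denoted by $\mathcal P(\nu)$.

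We call $\nu$ *regular* if $f_+>f_-$ and there are $\beta^*$ and $c>0$ such that $D(\beta^*)=0$ and $D(\beta)\ge c|\beta-\beta^*|^2$ for $|\beta-\beta^*|\le1$. In view of (3), this is the standard identification condition of quantile regression.

### 3.2 Main Theorem

Fix $0<\alpha<\pi<1$. A sequence of statistics $\hat c_n$ is *honest* if

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(\hat c_n\le\underline\tau)\ge1-\alpha.$$

This says that $[\hat c_n,\infty)$ covers the effect of interest, whoever the manipulators are. The *excess length* of $\hat c_n$ at $\nu$ is

$$\ell_n(\hat c_n,\nu)=\sup_{P\in\mathcal P(\nu)}\big\{\pi\text{-quantile of }\underline\tau-\hat c_n\text{ under }P\big\}.$$

Coverage is thus required on the whole model, while length is evaluated separately for each cutoff measure. Upper bounds are obtained by replacing $Y$ with $-Y$.

**Definition 4.** With $\zeta=z_{1-\alpha}+z_\pi>0$, let

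$$h_n=\left(\frac{\zeta^2}{4M^2n\int k^2}\right)^{1/5},\qquad\varepsilon_n=2Mh_n^2,\qquad B_n=Mh_n^2\int u^2|w|,\qquad\sigma_n^2=\frac{\int w^2}{nh_n}.$$

The sequences $\varepsilon_n$, $B_n$ and $\sigma_n$ are constant multiples of $n^{-2/5}$. By the definition of $h_n$ and (4),

$$nh_n\varepsilon_n^2\int k^2=\zeta^2,\qquad 2B_n+\zeta\sigma_n=\varepsilon_n.\tag{5}$$

**Definition 5 (The confidence bound).** Split the data into a pilot sample of size $m=\lceil n/\log n\rceil$ and a main sample of size $N=n-m$. On the main sample, compute

$$\hat\nu\phi=\frac1{Nh_N}\sum_iw\!\left(\frac{|X_i|}{h_N}\right)\phi(W_i),\qquad \hat f_-=\hat\nu(1-T),$$

$$\hat L(\beta)=\frac{\hat\nu\phi_{\beta,0}}{\hat f_-},\qquad\hat S(\beta)=\frac{\big[(\hat\nu\phi^2_{\beta,\hat L(\beta)})^+\big]^{1/2}}{\hat f_-},\qquad \hat c_n(\beta)=\hat L(\beta)-(B_N+z_{1-\alpha}\sigma_N)\hat S(\beta).$$

Define $\check\nu$, $\check f_-$ and $\check S$ in the same way on the pilot sample, with bandwidth $h_m$. Let $\check d$, $\check A$ and $\check G$ be the pilot versions of (3), except that $\check d$ is set to zero if its norm is at most $n^{-1/3}$. Finally, let

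$$\check\beta\in\operatorname*{argmin}_{|\beta|\le n^{1/5}}\big\{\check G(\beta)+\varepsilon_n\check S(\beta)\big\},\qquad\hat c_n^*=\hat c_n(\check\beta).$$

The minimizer is chosen measurably. A bound is set to $-\infty$ if a density estimate it uses is not positive.

The bound $\hat c_n^*$ requires only $M$, $\alpha$ and $\pi$. Thresholding $\check d$ influences which coefficient is selected, but it plays no role for coverage.

**Theorem 1.**

1. *For every admissible $\nu$ and every honest sequence $\hat c_n$,*
$$\liminf_{n\to\infty}\frac{\ell_n(\hat c_n,\nu)}{\omega_\nu(\varepsilon_n)}\ge1.$$
2. *For every admissible $\nu$ there is an honest sequence for which this ratio converges to one.*
3. *The sequence $\hat c_n^*$ is honest. Its ratio converges to one at every admissible $\nu$ that is unmanipulated or regular.*
4. *There are constants $K,K',n_0$, not depending on $\nu$, such that*
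$$\hat c_n^\circ=\sup_\beta\big\{\hat L(\beta)-K\varepsilon_n(1+|\beta|)\big\}$$
*is honest and $\ell_n(\hat c_n^\circ,\nu)\le K'\omega_\nu(\varepsilon_n)$ for all $n\ge n_0$ and all admissible $\nu$.*

Part 4 uses the precision correction idea of Chernozhukov et al. (2013). It covers the measures that are not treated in part 3, as well as measures that drift with $n$. For these, we establish optimality of a single procedure only up to a constant.

From now on, $\lesssim$ hides constants that depend only on $M,C,\eta,x_0,p,\alpha,\pi$. In Section 4 and the appendix, $O_P$ and $o_P$ hold uniformly over the class of distributions under consideration. We abbreviate $J_n=D+\varepsilon_nS$, so that $\omega(\varepsilon_n)=\inf J_n$. This infimum is positive by Lemma A.1.

*Proof of Theorem 1.* Part 1 is Proposition 2(a), which rests on the perturbation constructed in Proposition 1.

Let $\beta_n$ be independent of the main sample. By Proposition 3, $\hat c_n(\beta_n)$ is honest. Moreover, for every $\lambda>0$, the probability of

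$$\underline\tau-\hat c_n(\beta_n)\le(1+\lambda)J_n(\beta_n)$$

eventually exceeds $\pi$ by a fixed margin, uniformly over $\mathcal P$. For part 2, take a deterministic $\beta_n$ with $J_n(\beta_n)\le(1+1/n)\omega(\varepsilon_n)$ at the given $\nu$. For part 3, take $\beta_n=\check\beta$ and apply Proposition 4. In both cases the upper limit of the ratio is at most one, and part 1 gives convergence.

For part 4, Lemma B.2 provides $K$ such that the event

$$|\hat L(\beta)-L(\beta)|\le K\varepsilon_n(1+|\beta|)\quad\text{for all }\beta$$

eventually has probability above $\max(1-\alpha,\pi)$, uniformly over $\mathcal P$. On this event $\hat c_n^\circ\le\sup L\le\underline\tau$, and Lemma A.1 gives

$$\underline\tau-\hat c_n^\circ\le\inf_\beta\{D(\beta)+2K\varepsilon_n(1+|\beta|)\}\lesssim\omega(\varepsilon_n).\qquad\square$$

### 3.3 Consequences

Throughout this section, $\nu$ is admissible and unmanipulated, and $f=f_+=f_-$. The density and the covariate means are therefore continuous, as in Kramer and Kreiß (2023). Recall that

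$$R_\gamma=Y-Z^\top\gamma-\mathbb E_+(Y-Z^\top\gamma).$$

We denote the minimizer of $V$ by $\tilde\gamma$ and the least squares adjusted outcome by $\tilde Y=Y-Z^\top\tilde\gamma$.

#### 3.3.1 Discussion of the Rate

**Corollary 1.** *Let $S_0(a,\gamma)=\sqrt{(2a^2+V(\gamma))/f}$. The following statements hold as $\varepsilon\searrow0$.*

*(a) $\omega(\varepsilon)\sim\inf_{a,\gamma}\{\mathbb E_+(R_\gamma-a)^++\varepsilon S_0(a,\gamma)\}$.*

*(b) $\omega(\varepsilon)/\varepsilon\to\inf\{S_0(a,\gamma):R_\gamma\le a\ \ \nu_+\text{-a.e.}\}$, where $\inf\emptyset=\infty$. Hence the rate $n^{-2/5}$ is attainable if and only if some $Y-Z^\top\gamma$ is essentially bounded above under $\nu_+$.*

*(c) Suppose that, for some $\gamma_+$, the error $e=R_{\gamma_+}$ is independent of $Z$ and unbounded above under $\mathbb E_+$. If $Q_e$ is its quantile function, then*

$$\omega(\varepsilon)\sim\int_0^{\varepsilon\sqrt{2/f}}Q_e(1-u)\,du.$$

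*Proof.* Parametrize $\beta$ by $(a,\gamma)$ through $g_\beta=a-R_\gamma$. Then $D(\beta)=\mathbb E_+(R_\gamma-a)^+$. Let

$$\psi^0_\beta=(1-T)(g_\beta-\tau_Y)-Tg_\beta.$$

Since $\mathbb E_+g_\beta=\mathbb E_-(g_\beta-\tau_Y)=a$, we have $\|\psi_\beta^0\|/f=S_0(a,\gamma)$. Assumption 4 gives $S_0\gtrsim1+|\beta|$. Moreover,

$$\psi_\beta-\psi_\beta^0=(1-T)D(\beta)-T(R_\gamma-a)^+.$$

By Lemma A.1(b), the norm of this difference, divided by $1+|\beta|$, tends to zero as $D(\beta)\to0$. Thus $S/S_0\to1$ as $D\to0$. Both infima in (a) tend to zero, so $D\to0$ along near-minimizers of either one. This proves (a).

By (2), $\omega(\varepsilon)/\varepsilon$ increases to a limit as $\varepsilon\searrow0$. If $D(\beta)=0$, the limit is at most $S(\beta)=S_0(a,\gamma)$. Conversely, suppose that the limit is finite. Along near-minimizers, $D\to0$ and $S$ stays bounded, so they are bounded by Lemma A.1(a). At any accumulation point, $D$ vanishes and $S$ is at most the limit. This proves (b).

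For (c), let $\varepsilon'=\varepsilon\sqrt{2/f}$. The variable $R_\gamma-e$ is centered and independent of $e$, so Jensen's inequality gives $\mathbb E_+(R_\gamma-a)^+\ge\mathbb E_+(e-a)^+$. The infimum in (a) is therefore at least

$$\min_a\{\mathbb E_+(e-a)^++\varepsilon'a\}=\int_0^{\varepsilon'}Q_e(1-u)\,du,$$

where the minimum is attained at $a=Q_e(1-\varepsilon')$ (Rockafellar and Uryasev 2002). This $a$ tends to infinity. Using it together with $\gamma=\gamma_+$ gives the same value plus $O(\varepsilon)$, and the additional term is of smaller order. $\square$

For normal errors with variance $\sigma^2$, the optimal excess length is thus

$$(1+o(1))\,\sigma\,\varepsilon_n\sqrt{\frac{8\log n}{5f}}.$$

If instead the probability of $e>y$ is of exact order $y^{-r}$ with $r>2+\eta$, the optimal excess length is of exact order

$$n^{-\frac25\left(1-\frac1r\right)}.\tag{6}$$

The exponent $1-1/r$ is familiar from mean estimation under contamination (Lugosi and Mendelson 2021). Here it appears although the data are not contaminated.

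In the situation of (c), the least favorable design is easy to describe. Multiply the density by $1+\varepsilon'/2$ above the cutoff and by $1-\varepsilon'/2$ below it. Then declare the surplus units to be those with the largest errors. This lowers the effect by $(1+o(1))\omega(\varepsilon)$ and leaves the entire distribution of the covariates unchanged.

#### 3.3.2 Discussion of the Covariates

The best achievable bound is

$$\underline\tau-\omega(\varepsilon)=\sup_\beta\{L(\beta)-\varepsilon S(\beta)\}.$$

It cannot decrease when valid covariates are added, because their coefficients may be set to zero. Optimally used covariates therefore never hurt, just as for the variance.

The optimal use is different, however. If $V$ is dropped from (1), the criterion for $a\ge0$ is the expected check loss of a linear quantile regression on the treated side. Its level is $1-\varepsilon_n\sqrt{2/f}$, so it is an extremal quantile regression in the sense of Chernozhukov (2005).

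Three examples show that the difference matters. Let $\xi$ be symmetric with tails of exact order $y^{-r}$, let $e$ be uniform on $[-1,1]$ and independent of $\xi$, and let $(Y,Z)$ have the same law on both sides of the cutoff. Rates without covariates follow from Corollary 1 with $p=0$.

- Let $Z=\xi$ and $Y=Z+e$. The covariate improves the optimal rate from (6) to $n^{-2/5}$. In an analysis that excludes manipulation, it only changes a constant.
- Let $Z=|\xi|$ and $Y=Ze$. Then $\mathbb E_\pm(Y\mid Z)=0$, so subtracting a function of $Z$ cannot reduce the variance. Nevertheless $Y-Z\le0$, and the covariate again improves the rate from (6) to $n^{-2/5}$.
- Let $Y=e$ and $Z=e+\xi$. Ignoring the covariate gives the rate $n^{-2/5}$. The adjusted outcome $\tilde Y=(1-\tilde\gamma)e-\tilde\gamma\xi$ has strictly smaller variance than $Y$, but the optimal rate for the data $(\tilde Y_i,X_i)$ is only (6).

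By the last example, the guarantee that least squares adjustment does no harm fails if a manipulation-robust method is applied to the adjusted outcome.

#### 3.3.3 Sensitivity Analysis

The modulus also describes undetectable confounding at a single distribution. Let $\mathrm{TV}_n$ be the total variation distance between samples of size $n$ from $P_n$ and from $P$.

**Corollary 2.** *Let $P$ be interior and unmanipulated, with estimand $\tau_Y$ and modulus $\omega$. Let $\delta_n\ge0$.*

*(a) If $\delta_n/\omega(\varepsilon_n)\to0$, there are $P_n\in\mathcal P$ with compatible effects $\tau_{0,n}\le\tau_Y-\delta_n$ such that $\mathrm{TV}_n\to0$.*

*(b) If $\delta_n/\omega(\varepsilon_n)\to\infty$, then $\mathrm{TV}_n\to1$ for every sequence $P_n\in\mathcal P$ with such effects.*

*(c) If $\tau_Y-\hat c_n=o_P(\omega(\varepsilon_n))$ under $P$, there are $P_n\in\mathcal P$ with compatible effects $\tau_{0,n}$ such that $\mathrm{TV}_n\to0$ and $P_n(\hat c_n\le\tau_{0,n})\to0$.*

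*Proof.* Part (a) is Proposition 2(b).

For (b), apply part 4 of Theorem 1 with $\alpha$ and $1-\pi$ arbitrarily small. By (2), this changes $\omega(\varepsilon_n)$ by at most a constant factor. Asymptotically, the event $\{\hat c_n^\circ>\tau_Y-\delta_n\}$ has probability at least $\pi$ under $P$ and at most $\alpha$ under $P_n$.

For (c), choose $\delta_n=o(\omega(\varepsilon_n))$ with $P(\tau_Y-\hat c_n\ge\delta_n)\to0$ and apply (a). $\square$

Kramer and Kreiß (2023) use a one-sided interval that allows for confounding up to a chosen level $\delta$. Under their assumptions and with bandwidth $h$, its endpoint is

$$\tau_Y-\delta+O_P\big(h^2+(nh)^{-1/2}\big).$$

By part (c), its coverage can tend to zero whenever $\delta+h^2+(nh)^{-1/2}=o(\omega(\varepsilon_n))$. Every specification test then behaves asymptotically as it does under the valid design $P$. A level of confounding can therefore be dismissed on the evidence of the data only if it is at least of order $\omega(\varepsilon_n)$.

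If no adjusted outcome is bounded above, then $n^{-2/5}=o(\omega(\varepsilon_n))$. Part (c) then applies to every interval whose lower endpoint is within $O_P(n^{-2/5})$ of $\tau_Y$. This includes bias-corrected and bias-aware intervals at their usual bandwidths.

## 4 Statements Used in the Theorem

### 4.1 Computing the Least Favorable Manipulation

We first show that the modulus is nearly realized by a bounded perturbation of $\nu$. The bound on the perturbation does not depend on $\varepsilon$, although the optimal $\beta$ may diverge.

**Proposition 1.** *Let $\nu$ be admissible and $\lambda\in(0,1)$. There are $\bar v<\infty$ and $\bar\varepsilon>0$ with the following property. For every $\varepsilon\in[0,\bar\varepsilon]$ there is a function $v$ with $\|v\|\le1$ and $|v|\le\bar v$ such that $(1+\varepsilon v)\nu$ has a compatible effect*

$$\tau_0\le\underline\tau(\nu)-\omega_\nu(\lambda\varepsilon).$$

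*In particular, $\inf D=\omega(0)=0$.*

*Proof.* Let $t=\underline\tau-\omega(\lambda\varepsilon)$, which is bounded for $\varepsilon\le1$. By (9) in Appendix A, there is a constant $c_1$, independent of $\beta$ and $\varepsilon$, such that $|\phi_{\beta,t}|\le c_1\|\phi_{\beta,t}\|F$. Choose $\bar v$ with

$$c_1^2\,\nu\big(F^2\mathbb 1(c_1F>\bar v)\big)\le1-\sqrt\lambda,$$

and let $\mathcal V=\{v:\|v\|\le1,\ |v|\le\bar v\}$. For every $\beta$, the function

$$v_\beta=-\phi_{\beta,t}\,\mathbb 1(c_1F\le\bar v)/\|\phi_{\beta,t}\|$$

belongs to $\mathcal V$ and satisfies

$$-\nu(v_\beta\phi_{\beta,t})\ge\sqrt\lambda\,\|\phi_{\beta,t}\|.\tag{7}$$

Choose $\bar\varepsilon\le\min\{1,1/(2\bar v)\}$ so small that $1+\bar\varepsilon/\sqrt{f_-}\le1/\sqrt\lambda$.

The pairs $(v,\tilde q)$ with $v\in\mathcal V$ and $0\le\tilde q\le1+\varepsilon v$ form a convex, weakly compact subset of $L^2(\nu)^2$. Consider the affine map to $\mathbb R^{p+1}\times\mathbb R$ given by

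$$y_1=\nu_+(\tilde q\bar Z)-\nu_-\big((1+\varepsilon v)\bar Z\big),\qquad y_2=\nu_+(\tilde qY)-\nu_-\big((1+\varepsilon v)(Y+t)\big).$$

Its image $\mathcal K$ is compact and convex. If $\mathcal K$ contains a point with $y_1=0$ and $y_2\le0$, then $q=\tilde q/(1+\varepsilon v)$ proves the assertion.

Suppose that it does not. Then $\mathcal K$ is strictly separated from the closed cone $\{0\}\times(-\infty,0]$. So there are $\beta$ and $c_0\ge0$ with

$$\max_{\mathcal K}\,(\beta^\top y_1-c_0y_2)<0.$$

By compactness we may increase $c_0$ slightly, and then rescale so that $c_0=1$. For $v=v_\beta$ and $\tilde q=(1+\varepsilon v_\beta)\mathbb 1(g_\beta>0)$ we obtain

$$0>\beta^\top y_1-y_2=-\nu\big((1+\varepsilon v_\beta)\phi_{\beta,t}\big).$$

Put $\Gamma=L(\beta)-t$. Then $\nu\phi_{\beta,t}=f_-\Gamma$ and $\phi_{\beta,t}=\psi_\beta+(1-T)\Gamma$. By (7), we have $\Gamma>0$ and

$$f_-\Gamma>\varepsilon\sqrt\lambda\,\|\phi_{\beta,t}\|\ge\varepsilon\sqrt\lambda\,\big(f_-S(\beta)-\sqrt{f_-}\,\Gamma\big).$$

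The choice of $\bar\varepsilon$ now gives $\Gamma>\lambda\varepsilon S(\beta)$. Hence

$$\omega(\lambda\varepsilon)=D(\beta)+\Gamma>D(\beta)+\lambda\varepsilon S(\beta),$$

which contradicts the definition of $\omega$. $\square$

### 4.2 Conversion into a Lower Bound

**Proposition 2.**

*(a) Part 1 of Theorem 1 holds.*

*(b) Let $P$ be interior with cutoff measure $\nu$, and let $0\le\delta_n=o(\omega_\nu(\varepsilon_n))$. There are $P_n\in\mathcal P$ with compatible effects at most $\underline\tau(\nu)-\delta_n$ such that $\mathrm{TV}_n\to0$.*

*Proof.* (a) Let $P$ be a distribution with $\nu_x=\nu$ for all $x\in(0,x_0]$. It exists because $x_0\,\nu1\le1/2$. It is interior and has $\varrho_x=0$. Fix $\lambda\in(0,1)$, and let $v_n$ be given by Proposition 1 for $\varepsilon=\lambda\varepsilon_n$. Define

$$\kappa^0(u)=-\tfrac12\big(k(u)-1+bu\big)\mathbb 1(u\le2b),\qquad\kappa^1=\kappa^0+k.$$

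By (4), and since $0\le bu-1\le u^2/2$ for $u>2b$,

$$|\kappa^0(u)|\le u^2/2,\qquad|\kappa^1(u)-1+bu|\le u^2/2.$$

Apply Lemma A.2 to both functions with $\theta_n=\lambda\varepsilon_n$. Its condition holds because $\theta_n/(2h_n^2)=\lambda M<M$. For large $n$ we obtain $P_n^0\in\mathcal P(\nu)$, and $P_n^1\in\mathcal P$ with cutoff measure $(1+\lambda\varepsilon_nv_n)\nu$. By Proposition 1 and (2), the latter has a compatible effect of at most

$$t_n=\underline\tau(\nu)-\lambda^2\omega_\nu(\varepsilon_n).$$

Honesty therefore implies $\limsup P_n^1(\hat c_n>t_n)\le\alpha$.

Write $dP_n^1/dP_n^0=1+\xi_n$. Then $\sup|\xi_n|\to0$, and $\xi_n$ has mean zero under $P_n^0$. By (5),

$$n\int\xi_n^2\,dP_n^0=(1+o(1))\,nh_n\lambda^2\varepsilon_n^2\|v_n\|^2\int k^2+O(n\varepsilon_n^2h_n^2)\le\lambda^2\zeta^2+o(1).$$

Consider any subsequence along which the left side converges, say to $\varsigma^2$ with $0\le\varsigma\le\lambda\zeta$. By Lindeberg's theorem and a second order expansion of the logarithm, the log-likelihood ratio of the sample converges under $P_n^0$ to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. The Neyman–Pearson lemma yields

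$$\limsup P_n^0(\hat c_n>t_n)\le\Phi(\lambda\zeta-z_{1-\alpha})<\pi.$$

So the $\pi$-quantile of $\underline\tau(\nu)-\hat c_n$ under $P_n^0$ is eventually at least $\lambda^2\omega_\nu(\varepsilon_n)$. Letting $\lambda\nearrow1$ proves (a).

(b) Let $\theta_n=2\varepsilon_n\delta_n/\omega(\varepsilon_n)$, which is $o(\varepsilon_n)$. Take $v_n$ from Proposition 1 with $\lambda=1/2$ and $\varepsilon=\theta_n$, and apply Lemma A.2 to $P$ with $\kappa=k$. By (2), $\omega(\theta_n/2)\ge\delta_n$, so the resulting $P_n$ has an effect as required. The $\chi^2$-divergence of $P_n$ from $P$ is $O(h_n\theta_n^2)=o(1/n)$, which implies $\mathrm{TV}_n\to0$. $\square$

### 4.3 Coverage and Length for a Given Coefficient

**Proposition 3.** *Let $\beta_n$ be any sequence of random vectors independent of the main sample. Then $\hat c_n(\beta_n)$ is honest, and for every $\lambda>0$,*

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P\big(\underline\tau-\hat c_n(\beta_n)\le(1+\lambda)J_n(\beta_n)\big)>\pi.$$

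*Proof.* By conditioning, it suffices to prove both claims uniformly over $P\in\mathcal P$ and deterministic $\beta$. We distinguish two cases.

Suppose first that $D(\beta)>S(\beta)$. Then $1+|\beta|\lesssim D(\beta)$ by Lemma A.1, and Lemma B.2 gives

$$\underline\tau-\hat c_n(\beta)=D(\beta)(1+o_P(1)).$$

Both events in question thus have probability tending to one.

Now suppose that $D(\beta)\le S(\beta)$. Then $1+|\beta|\lesssim S(\beta)$. Hence $\hat S(\beta)/S(\beta)=1+o_P(1)$ by Lemma B.2, and $\bar\psi=\psi_\beta/\|\psi_\beta\|$ satisfies $|\bar\psi|\lesssim F$ and $\nu\bar\psi=0$. We have the identity

$$\frac{\hat L(\beta)-L(\beta)}{S(\beta)}=\frac{f_-}{\hat f_-}\,\hat\nu\bar\psi.$$

By (10) and (11) in Appendix B, $|\mathbb E\hat\nu\bar\psi|\le B_N$ and $\operatorname{Var}(\hat\nu\bar\psi)=\sigma_N^2(1+o(1))$. By Assumption 3, the Lyapunov ratio of order $2+\eta$ is $O((Nh_N)^{-\eta/2})$. So

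$$\Xi_n=\frac{\hat\nu\bar\psi-\mathbb E\hat\nu\bar\psi}{\sigma_N}$$

is asymptotically standard normal, uniformly in $P$ and $\beta$. Since $\hat f_-/f_-=1+o_P(1)$,

$$\frac{L(\beta)-\hat c_n(\beta)}{S(\beta)}=B_N-\mathbb E\hat\nu\bar\psi+\sigma_N\big(z_{1-\alpha}-\Xi_n+o_P(1)\big).\tag{8}$$

The right side is nonnegative with asymptotic probability at least $1-\alpha$. As $L(\beta)\le\underline\tau$, this gives coverage.

By (5), the right side of (8) is at most $\varepsilon_N-\sigma_N(z_\pi+\Xi_n+o_P(1))$. Since $N/n\to1$, it is at most $(1+\lambda)\varepsilon_n$ with asymptotic probability at least $\Phi(z_\pi+\lambda\varepsilon_n/\sigma_n)$. This is a constant larger than $\pi$. Multiplying by $S(\beta)$ and adding $D(\beta)$ completes the proof. $\square$

### 4.4 Choice of the Coefficient

At an unmanipulated design, the sampling error in $d^\top\beta$ is at least of the same order as the penalty $\varepsilon_nS(\beta)$. Thresholding removes this error. The remaining term $A(\beta)$ involves only the tail for the relevant $\beta$, and it can be estimated faster than $n^{-2/5}$.

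**Proposition 4.** *Let $\nu$ be admissible, and either unmanipulated or regular. Then, uniformly over $\mathcal P(\nu)$,*

$$J_n(\check\beta)\le(1+o_P(1))\,\omega(\varepsilon_n).$$

*Proof.* Write $\check J_n=\check G+\varepsilon_n\check S$. We apply the lemmas of Appendix B to the pilot sample. Note that $m^{-2/5}=o(n^{-1/3})$, and that $m^{-2/5-c}=o(\varepsilon_n)$ for every $c>0$.

*Unmanipulated $\nu$.* Here $d=0$ and $D=A/f_-$, and $\check d=0$ with probability tending to one. Let

$$\chi_\beta=\frac{T(Y-\bar Z^\top\beta)^+}{1+|\beta|}.$$

Uniformly over all $\beta$ with $\nu\chi_\beta\ge n^{-1/3}$, Lemma B.1(a) gives

$$|\check A(\beta)-A(\beta)|\le O_P(m^{-2/5}n^{1/3})\,A(\beta)=o_P(1)\,A(\beta).$$

For all other $\beta$, Lemma A.1(b) with $K=n^{1/6}$ gives $\|\chi_\beta\|^2\lesssim n^{-\eta/6}$. Lemma B.1(b), with $\chi'=0$, then shows that uniformly over these $\beta$,

$$|\check A(\beta)-A(\beta)|=o_P(\varepsilon_n)(1+|\beta|).$$

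By Lemma B.2, the same bound holds for $\varepsilon_n|\check S(\beta)-S(\beta)|$ and all $\beta$. Since $J_n(\beta)\gtrsim A(\beta)+\varepsilon_n(1+|\beta|)$ by Lemma A.1, and $\check f_-/f_-=1+o_P(1)$, we conclude that

$$\sup_\beta\left|\frac{\check J_n(\beta)}{J_n(\beta)}-1\right|=o_P(1).$$

It remains to check that the restriction $|\beta|\le n^{1/5}$ is harmless. For $\beta=(a,0,\dots,0)^\top$ with $a\ge1$, Assumption 3 gives $J_n(\beta)\lesssim a^{-1-\eta}+\varepsilon_na$. Hence

$$\omega(\varepsilon_n)\lesssim\varepsilon_n^{(1+\eta)/(2+\eta)}=o(\varepsilon_n^{1/2}).$$

Every $\beta$ with $J_n(\beta)\le2\omega(\varepsilon_n)$ therefore satisfies $|\beta|\lesssim\omega(\varepsilon_n)/\varepsilon_n=o(n^{1/5})$.

*Regular $\nu$.* By convexity,

$$D(\beta)\ge c\min\{|\beta-\beta^*|^2,|\beta-\beta^*|\}\qquad\text{for all }\beta.$$

Near-minimizers of $J_n$ thus converge to $\beta^*$, and $\omega(\varepsilon_n)\sim\varepsilon_nS(\beta^*)$.

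Since $d\ne0$, the threshold is inactive with probability tending to one. Lemmas B.1(a) and B.2 then give $|\check J_n(\beta)-G(\beta)|=O_P(m^{-2/5})(1+|\beta|)$, uniformly in $\beta$. From $\check J_n(\check\beta)\le\check J_n(\beta^*)$ we get

$$D(\check\beta)=O_P(m^{-2/5})(1+|\check\beta|).$$

As $|\check\beta|\le n^{1/5}$, this shows first that $\check\beta$ is consistent, and then that $|\check\beta-\beta^*|=O_P(m^{-1/5})$.

Now apply Lemma B.1(b) to the increment of $\check A-A$, and Lemma B.1(a) to $\check d$ and $\check f_-$. This yields

$$\check G(\check\beta)-\check G(\beta^*)=D(\check\beta)+o_P(\varepsilon_n).$$

The left side is at most $\varepsilon_n(\check S(\beta^*)-\check S(\check\beta))$, which is $o_P(\varepsilon_n)$. So $D(\check\beta)=o_P(\varepsilon_n)$, and $J_n(\check\beta)=\varepsilon_n(S(\beta^*)+o_P(1))$. $\square$

## Appendix A: Bounds and Perturbations

**Lemma A.1.** *The following statements hold for all $P\in\mathcal P$.*

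*(a) The functions $L$ and $S$ are continuous, $1/C\le f_-\le C$, and*

$$|\underline\tau|\lesssim1\lesssim S(\beta),\qquad|L(\beta)|+S(\beta)\lesssim1+|\beta|\lesssim D(\beta)+S(\beta).$$

*(b) If $0\le\chi\le F$ and $K>0$, then $\|\chi\|^2\le K\,\nu\chi+CK^{-\eta}$.*

*Proof.* Let $\mathbf e_1$ be the first unit vector. The Cauchy–Schwarz inequality and Assumption 4 give

$$|\phi_{\beta,t}|\le(1+|\beta|+|t|)F,\qquad\|\phi_{\beta,t}\|^2\ge\nu_-(g_\beta-t)^2\ge\frac{1+|\beta-t\mathbf e_1|^2}{C}.\tag{9}$$

Together with Assumptions 3 and 4, this implies all claims in (a) except the last inequality. That one follows from

$$1+|\beta|\lesssim\|\phi_{\beta,\underline\tau}\|\le f_-S(\beta)+\sqrt{f_-}\,D(\beta).$$

For (b), integrate $\chi^2\le K\chi+F^2\mathbb 1(F>K)$. $\square$

**Lemma A.2.** *Let $P$ be interior with $\|\varrho_x\|\le M_0x^2$. Let $\kappa$ be bounded and compactly supported, with*

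$$|\kappa(u)-\kappa(0)-\kappa_1u|\le\kappa_2u^2\qquad\text{for }u\ge0.$$

*Let $\|v_n\|\le1$, $|v_n|\le\bar v$ and $0\le\theta_n\le\varepsilon_n$, and suppose that $M_0+\kappa_2\limsup\theta_n/h_n^2<M$. Define $P_n$ by*

$$\frac{dP_n}{dP}=1+\theta_nv_n(W)\,\kappa(|X|/h_n)\qquad\text{on }\{|X|\le x_0\},$$

*and by the constant that makes $P_n$ a probability measure on the complement. This constant is $1+O(\theta_nh_n)$. For large $n$, $P_n$ satisfies Assumptions 1, 3 and 4 with cutoff measure $\nu'=(1+\theta_n\kappa(0)v_n)\nu$.*

*Proof.* The mass added on $\{|X|\le x_0\}$ is $O(\theta_nh_n)$, and the complement has probability at least $1/2$. This gives the order of the constant. All measures change by factors $1+O(\theta_n)$, so Assumptions 3 and 4 persist.

Let $\tilde v=\theta_nv_n/(1+\theta_n\kappa(0)v_n)$ and $\bar\kappa_x=\kappa(x/h_n)-\kappa(0)$. Then $\bar\kappa_x=O(\min\{1,x/h_n\})$, and

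$$\frac{d\nu'_x}{d\nu'}=(1+xs+\varrho_x)(1+\tilde v\bar\kappa_x)=1+x\Big(s+\frac{\kappa_1\tilde v}{h_n}\Big)+\varrho'_x,$$

where

$$\varrho'_x=\varrho_x(1+\tilde v\bar\kappa_x)+xs\tilde v\bar\kappa_x+\tilde v\Big(\bar\kappa_x-\frac{\kappa_1x}{h_n}\Big).$$

The norm of $\varrho'_x$ in $L^2(\nu')$ is at most

$$(1+O(\theta_n))\,x^2\Big(M_0+O(\theta_n/h_n)\|s\|+\kappa_2\theta_n/h_n^2\Big).$$

Since $\theta_n/h_n\to0$, this is eventually at most $Mx^2$ for all $x\le x_0$. $\square$

## Appendix B: Uniform Convergence of the Estimators

In this appendix, $\hat\nu$ is computed from a generic sample of size $n$ with bandwidth $h=h_n$, and $n$ is so large that $bh\le x_0$. Since $\int w=1$ and $\int uw=0$, Assumption 1 gives

$$|\mathbb E\hat\nu\phi-\nu\phi|=\left|\int w(u)\,\nu(\varrho_{uh}\phi)\,du\right|\le B_n\|\phi\|\qquad\text{for }\phi\in L^2(\nu).\tag{10}$$

Assumption 1 at $x=x_0$ shows that $\nu|s|\lesssim1$, so the total variation of $\nu_x-\nu$ is $\lesssim x$. Splitting at $F=x^{-1/3}$ and using Assumption 3, we obtain

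$$|\nu_x\phi^2-\nu\phi^2|\lesssim x^{\eta/3}\qquad\text{whenever }|\phi|\lesssim F.\tag{11}$$

Let $\mathcal F$ consist of the functions $(1-T)U^\top\vartheta$, $TU^\top\vartheta$ and $T(U^\top\vartheta)^+$ with $|\vartheta|\le1$.

**Lemma B.1.** *The following statements hold uniformly over $\mathcal P$.*

*(a) $\sup_{\chi\in\mathcal F}|\hat\nu\chi-\nu\chi|=O_P(n^{-2/5})$.*

*(b) For every $c>0$ there is $c'>0$ such that*

$$\sup\big\{|(\hat\nu-\nu)(\chi-\chi')|:\ \chi,\chi'\in\mathcal F,\ \|\chi-\chi'\|\le n^{-c}\big\}=O_P(n^{-2/5-c'}).$$

*(c) $\sup_{\chi\in\mathcal F}|\hat\nu\chi^2-\nu\chi^2|=o_P(1)$.*

*Proof.* In (a) and (b), the bias is controlled by (10). For the stochastic part, let $\mathbb G_n$ be the empirical process and $w_h=h^{-1/2}w(|X|/h)$. Then

$$\sqrt{nh}\,(\hat\nu\chi-\mathbb E\hat\nu\chi)=\mathbb G_n(w_h\chi).$$

We use Lemma 19.34 of van der Vaart (1998). Suppose that a class $\mathcal H$ has envelope $H$ and that its members have second moments below $\rho^2$. Let $\Lambda(u)^2=\max\{1,\log N_{[\,]}(u,\mathcal H,L^2(P))\}$, where $N_{[\,]}$ is the bracketing number. Then

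$$\mathbb E\sup_{\mathcal H}|\mathbb G_n|\lesssim\int_0^\rho\Lambda(u)\,du+\sqrt n\;\mathbb E\big[H\,\mathbb 1\big(H>\sqrt n\,\rho/\Lambda(\rho)\big)\big].$$

We apply this to subclasses of $\{w_h(\chi-\chi'):\chi,\chi'\in\mathcal F\}$ with $H=2|w_h|F$. Assumption 3 gives $\mathbb EH^2\lesssim1$ and $\mathbb EH^{2+\eta}\lesssim h^{-\eta/2}$. The functions are $H$-Lipschitz in a bounded finite-dimensional parameter, so the bracketing numbers are polynomial in $1/u$, uniformly in $n$ and $P$. For $\rho\lesssim1$, the bound is therefore at most a constant times

$$\sqrt\rho+(nh)^{-\eta/2}\rho^{-2-2\eta}.$$

A sufficiently large constant $\rho$ gives (a). In (b), the second moments are $\lesssim n^{-2c}+h^{\eta/3}$ by (11). We may thus take $\rho=n^{-c''}$ for a small $c''>0$, and both terms then decay polynomially.

For (c), fix $\chi$. The bias is $O(h^{\eta/3})$ by (11). The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$ for independent centered $\xi_i$ and $r\in[1,2]$. It gives

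$$\mathbb E|\hat\nu\chi^2-\mathbb E\hat\nu\chi^2|^{1+\eta/2}\lesssim(nh)^{-\eta/2}.$$

Finally, $\chi^2$ is $2F^2$-Lipschitz in $\vartheta$, and $(nh)^{-1}\sum_i|w(|X_i|/h)|F_i^2$ has bounded mean. Approximating the unit ball by a finite net completes the proof. $\square$

**Lemma B.2.** *Uniformly over $\mathcal P$, we have $\hat f_-=f_-+O_P(n^{-2/5})$ and*

$$\sup_\beta\frac{|\hat L(\beta)-L(\beta)|}{1+|\beta|}=O_P(n^{-2/5}),\qquad\sup_\beta\frac{|\hat S(\beta)-S(\beta)|}{1+|\beta|}=o_P(1).$$

*Proof.* The first claim holds because $1-T\in\mathcal F$.

The function $\phi_{\beta,t}/(1+|\beta|+|t|)$ is a difference of two members of $\mathcal F$ with disjoint supports. The second claim therefore follows from Lemmas A.1(a) and B.1(a) and the identity

$$\hat L(\beta)-L(\beta)=(\hat\nu-\nu)\psi_\beta/\hat f_-.$$

By the same decomposition and Lemma B.1(c), uniformly in $\beta$,

$$\hat\nu\phi^2_{\beta,\hat L(\beta)}=\|\phi_{\beta,\hat L(\beta)}\|^2+o_P(1)(1+|\beta|)^2.$$

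Moreover, $\|\phi_{\beta,\hat L(\beta)}-\psi_\beta\|=\sqrt{f_-}\,|\hat L(\beta)-L(\beta)|$. Taking square roots gives the third claim. $\square$
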